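\documentclass[12pt, a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\setcitestyle{authoryear,open={(},close={)}}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Bitcoin Mining Equilibrium under Network Latency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\cite{mpt} showed that fair mining is an equilibrium outcome of the Bitcoin mining game when published blocks reach all miners at once and miners share a public coin. We show that their protocol can fail under an arbitrarily small delay, whatever its inertia parameter. We then construct \emph{annealed mining}, a deterministic protocol that uses only local arrival times and leaves Bitcoin's blocks and rewards unchanged. Fix a bound below one half on the power of a coalition, and let the coalition control all message delays up to a limit $\Delta$ that is sufficiently small given this bound. If one block is found per period, the coalition's long-run share of the longest chain is almost surely at most its share of the mining power. Annealed mining is thus an exact equilibrium when every miner satisfies the bound. If blocks are found at Poisson times, the coalition's share exceeds its power by at most $O(\Delta)$. Both conclusions survive a network outage of any finite length.
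\end{abstract}

\section{Introduction}

Nobody enforces the Bitcoin protocol of \cite{nakamoto}. Miners are paid for their blocks in the longest chain, and they can be expected to follow the protocol only if doing so pays best. The intended outcome is that each miner's share of the chain equals its share of the computational power. \cite{eyal} found that a minority miner can earn more by withholding blocks. Recently \cite*{mpt} showed that the intended outcome is nevertheless an equilibrium outcome. Under their \emph{inertial mining} protocol, miners stay on their branch until another branch leads by $I$ blocks, and they settle fresh ties with a public coin.

In their game, publication is a public event: all miners learn of a block in the same period. Hence the miners who follow the protocol always agree on where to mine. A peer-to-peer network gives a weaker guarantee. A block that reaches one miner reaches the others within some delay $\Delta$, but its sender may choose who receives it first. This matters for any rule that distinguishes early blocks from late ones. Wherever the line is drawn, a deviator can try to make a block early for some miners and late for the rest. Inertia then keeps the two groups apart.

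We show that this is a real obstacle (Proposition~\ref{prop:inertial}). With an arbitrarily small delay and two equal opponents, a miner with power between one quarter and one half profits by deviating from inertial mining, for every $I$. When $I$ is large, a small miner can nearly double its share. So the existence question returns. Can fair mining be sustained in equilibrium when miners cannot agree on when a block was published?

We show that it can, provided the delay is small enough. Fix $\bar\alpha<1/2$. Consider a coalition with power $\alpha\le\bar\alpha$ that sees every block instantly, withholds blocks or sends them to selected miners, and sets all delays up to $\Delta$. We construct a protocol, \emph{annealed mining}, with the following guarantees when $\Delta$ is below a constant fraction of the mean block interval, where the constant depends only on $\bar\alpha$.
\begin{itemize}
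\item If one block is mined per period, as in \cite{mpt}, the coalition's long-run share is almost surely at most $\alpha$. This gives an exact equilibrium whenever no miner's power exceeds $\bar\alpha$.
\item If blocks are mined at Poisson times, so that honest miners also create accidental forks, the coalition's share is almost surely at most $\alpha+O(\Delta)$. Under Nakamoto's protocol the same coalition can obtain about $\alpha/(1-\alpha)$, however small the positive delay.
\end{itemize}
The protocol needs no public coin, timestamps, synchronized clocks, identities, or messages other than blocks. It also recovers from an arbitrary finite network outage.

Annealed mining replaces the line between early and late with a score that varies continuously with arrival times. The branches at each fork take part in a contest. A branch gains when it is the only one to have received a block recently. When several branches have, they all lose. The stakes of the contest cool geometrically, so each arrival outweighs all that come after it. By continuity, honest miners compute nearly the same scores. A deviator can still bring a contest so close to a draw that they choose different branches. But cooling ensures that the next undisturbed honest block settles a young contest for everyone.

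The proof rests on an accounting argument that holds path by path. Outside long runs of luck, each honest block that the coalition destroys costs it a block of its own, which is a bad trade for a minority. The gains from long runs are then charged to the deviations that precede them. This last step is what makes the equilibrium exact.

There are two main limitations. In the Poisson model we prove an approximate equilibrium only. And the delay that our proof tolerates is very small, so the result establishes what is possible and does not supply practical parameters.

\subsection{Related literature}

The closest paper is \cite{mpt}. We use their game and payoffs, add latency to it, and follow their idea of charging lost honest blocks to blocks of the deviator. For Nakamoto's own protocol, \cite{kiayias}, \cite{sapirshtein} and \cite{sakurai26} bound the power below which honest mining is a best response. \cite{sapirshtein} also observe that delays create further profitable deviations, and \cite{maeda} study the incentive to manipulate propagation.

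Our network is the adversarial bounded-delay network of \cite{garay} and \cite{pss}, with an initial outage as in the partial synchrony of \cite{dls}. In that literature, the honest share of the chain is called \emph{chain quality}, and its ideal value is $1-\alpha$. Approximate fairness or equilibrium up to one half has been obtained under delay by redesigning blocks and rewards \citep{fruit,sliwinski,colordag}. Proposals that keep Bitcoin's rewards include those of \cite{heilman}, \cite{zp17} and \cite{sakurai24}. They use timestamps or references to timely competing blocks, and they reduce the profit from selfish mining without removing it for all minorities. \cite{zp19} evaluate a range of designs and find that none attains ideal chain quality. We know of no earlier rule for choosing where to mine that, with blocks and rewards unchanged, provably approaches ideal chain quality for every $\alpha<1/2$ as the adversarial delay tends to zero.

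Several of our ingredients have precedents. Old contests are decided by the heaviest-subtree rule GHOST of \cite{ghost}, whose consistency is analyzed by \cite{gazi}. \cite{buterin} suggested scoring chains by local arrival times with exponential discounts. \cite{sliwinski} and \cite{colordag} penalize both sides of a fork, through the reward rule. Our anchors play the role of the Nakamoto blocks of \cite{dembo}. Our deviation from inertial mining is a relative of the balancing attack of \cite{neu}. What is new is the cooling contest and the proof that it deters every deviation.

\section{The Model}

\subsection{Blocks and chains}

A block consists of a label and a pointer to its \emph{parent}. It shows neither who mined it nor when. The blocks form a tree rooted at the \emph{genesis} block, and a \emph{chain} is a path starting at the root. The words \emph{ancestor} and \emph{descendant} are meant strictly. The \emph{branch} of a block $x$ consists of $x$ and its descendants. In the analysis we number the blocks $0,1,2,\ldots$ in the order in which they are mined, starting with genesis, and identify each block with its number.

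\subsection{The Mining Game with Latency}

There are finitely many miners, with powers $\alpha_i>0$ that sum to one. Block $k$ is mined at time $t_k$, where $t_0=0$ and the gaps $t_k-t_{k-1}$ are positive and i.i.d.\ with mean one. In the \emph{periodic game} the gaps equal one. In the \emph{Poisson game} they are exponential. The owner of each block is miner $i$ with probability $\alpha_i$, independently across blocks and of the mining times. Its parent is chosen by its owner among the blocks that the owner held before $t_k$.

At any time, a miner may send any block it holds to any other miners. A block travels together with its ancestors, and is \emph{public} once it has been sent. A miner who follows the protocol under study is \emph{honest}. Honest miners immediately send to everyone each block that they mine or receive. The network has a delay bound $\Delta\ge0$ and a finite time $t^*\ge0$ such that
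\begin{equation}\label{eq:network}
\begin{gathered}
\text{a block held by one honest miner at time $t$}\\
\text{is held by all honest miners by time $\max\{t,t^*\}+\Delta$.}
\end{gathered}
\end{equation}
Before $t^*$ the network may be partitioned in any way. The time $t^*$ may be random, and the honest miners do not know it.

The miners who are not honest form a \emph{coalition} with total power $\alpha$. The coalition observes everything as it happens, may react instantly, and chooses all delivery times subject to \eqref{eq:network}. It may randomize. It has no advance information about future gaps or owners beyond their distribution. When the coalition is empty, deliveries are chosen by an arbitrary scheduler with the same abilities.

For a set $S$ of miners, let $f_S(T)$ be the fraction of the longest public chain that $S$ owns just before block $T+1$ is mined. If there are several longest chains, we average over them. As in \cite{mpt}, the utility of miner $i$ is
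\[
u_i=\liminf_{T\to\infty}f_{\{i\}}(T).
\]
A protocol is an \emph{$\eps$-equilibrium} if, whatever the scheduler, no miner can raise its expected utility by more than $\eps$ by deviating and taking control of the deliveries. It is an \emph{equilibrium} if this holds with $\eps=0$.

\subsection{Inertial Mining and an Open Problem}

Inertial mining with parameter $I\ge1$ is defined for the periodic game. Once per period, just before the next block is mined, a miner updates its target as follows. If one maximal chain is at least $I$ blocks longer than every other, the target is its last block. Otherwise the miner walks from its previous target to a block with no children. At each fork it picks a child uniformly at random, using a public coin.

\cite{mpt} prove that if $\max_i\alpha_i<1/2$ and $I$ is large, this is an equilibrium of the game in which blocks can only be published to all miners at once. They leave imperfect communication to future work. We ask whether their protocol, or any other, sustains the payoffs $u_i=\alpha_i$ when $\Delta>0$.

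\section{Latency Breaks Inertial Mining}

Suppose that each miner applies the inertial rule to the blocks it holds. The following deviation needs no control of the network and no outage.

\begin{proposition}\label{prop:inertial}
Consider the periodic game with three miners of powers $\alpha$, $\frac{1-\alpha}{2}$ and $\frac{1-\alpha}{2}$, where $0<\alpha<\frac12$. Suppose that every message takes exactly $\Delta$, where $0<\Delta<\frac12$. Let $\rho=\frac{1-\alpha}{1+\alpha}$. The first miner has a profitable deviation from inertial mining whenever
\[
\frac{\rho^I}{1+\rho^I}<2\alpha .
\]
This holds for every $I$ if $\alpha\ge\frac14$, and for all large $I$ otherwise. As $I\to\infty$, the utility of the deviation tends to $\frac{2\alpha}{1+\alpha}$.
\end{proposition}

The deviator times a block so that only one opponent has it when the next block is mined. With positive probability the two opponents end up on different branches, and inertia holds them there. The deviator joins one of them. The other, most likely, loses every block it mines until the gap reaches $I$. A large $I$, which is what deters selfish mining, thus leaves the protocol exposed to long splits.

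\section{Annealed Mining: An Equilibrium under Latency}

Annealed mining has three positive parameters: a window $W$, an initial temperature $B$ and a lifetime $L$. Each miner records the time $a(y)$ at which it first holds each block $y$. For every block $P$, it runs a \emph{contest} among the children of $P$.

\begin{itemize}
\item \textbf{Activity.} A block $y$ is \emph{new} during $[a(y),a(y)+W)$. A child of $P$ is \emph{active} if its branch contains a new block. It is \emph{alone} if it is the only active child of $P$.

\item \textbf{Cooling.} The \emph{age} $\tau(t)$ of the contest is the total time up to $t$ during which some child of $P$ was active, divided by $W$. The \emph{temperature} is
\[
h(t)=B\cdot16^{-\tau(t)}.
\]

\item \textbf{Scores.} Each child $x$ that has arrived has a score $s_x(t)$. Let $M(t)$ be the largest score, or $0$ if no score is positive. A child enters with score $-M$. From then on, its score rises at the rate at which $h$ falls while the child is alone. At all other times its score falls at that rate.

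\item \textbf{Weights.} Let $c_x(t)$ be the number of blocks in the branch of $x$ that the miner has held for at least $2W$. Let $\lambda(t)=\max\{0,1-\tau(t)/L\}$. The \emph{bonus} of $x$ is $\lambda(t)s_x(t)$, and its \emph{weight} is
\[
c_x(t)+\lambda(t)s_x(t).
\]
\end{itemize}
To choose where to mine, the miner starts at genesis. As long as the current block has a child of nonnegative weight, it moves to a child of largest weight, breaking ties by label. It mines on the block at which it stops. It publishes and forwards all blocks immediately.

Some examples may help.
\begin{enumerate}
\item If the miner holds a single chain, all weights are nonnegative and it mines at the end of the chain, as in Nakamoto's protocol.
\item A first child that is alone for a full window gains $15B/16$, and only $B/16$ remains at stake. A late rival faces a handicap of order $B$. This is the counterpart of inertia.
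\item If the first two children arrive together, both scores fall to $-15B/16$, and the miner returns to their parent. Forcing a tie therefore destroys the deviator's block along with the honest one.
\item Between these two cases are timings that leave a weight near zero, so that honest miners disagree. The next child to be alone for half a window then gains more than it can ever lose afterwards.
\item Once a contest reaches age $L$, only the counts $c_x$ matter. This erases disagreements left by an outage.
\end{enumerate}

It is convenient to set $s_x(t)=-M(t)$ and $c_x(t)=0$ before $x$ arrives. With this convention, scores are continuous in time.

\begin{claim}\label{clm:basic}
In every contest, $|s_x|\le B$ for each child $x$, and $s_x+s_z\le0$ for distinct children $x,z$.
\end{claim}
\begin{proof}
The bound $|s_x(t)|\le B-h(t)$ holds when $x$ enters and is preserved afterwards. The inequality $s_x+s_z\le0$ holds until the later of the two enters, by the definition of $M$. After that, one of the two scores rises only while the other falls at the same rate.
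\end{proof}

Our main result covers all gap distributions. Its error term is the probability that two consecutive blocks are mined close together.

\begin{theorem}\label{thm:main}
Let $0<\bar\alpha<\frac12$ and $d=\frac12-\bar\alpha$. There are constants $B$, $L$ and $K\ge1$, depending only on $\bar\alpha$, with the following property. Suppose that $W>0$ satisfies
\[
W\ge K\Delta\qquad\text{and}\qquad p:=\Prob[t_1<4W]\le d/2 .
\]
Let $S$ be a coalition of power $\alpha\le\bar\alpha$, and let all other miners use annealed mining. Then for every strategy of the coalition, the following hold almost surely.
\begin{enumerate}
\item[(i)] There is an infinite chain $\Gamma$ that contains at least $dT/2-o(T)$ of the first $T$ blocks. When $T$ blocks have been mined, every longest public chain differs from this part of $\Gamma$ in $o(T)$ blocks.
\item[(ii)] $\limsup_T f_S(T)\le\alpha+2p$.
\item[(iii)] If $S$ is empty, then $u_i\ge\alpha_i-3p$ for every miner $i$.
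\end{enumerate}
\end{theorem}

In the periodic game, $W=1/4$ gives $p=0$. In the Poisson game, $W=K\Delta$ gives $p\le4K\Delta$. We obtain two corollaries.

\begin{corollary}\label{cor:periodic}
In the periodic game with $\max_i\alpha_i\le\bar\alpha$ and $\Delta\le1/(4K)$, annealed mining with $W=1/4$ is an equilibrium, and $u_i=\alpha_i$ almost surely. No coalition of power at most $\bar\alpha$ can raise its total utility. If $t^*=0$, all blocks lie on one chain on the equilibrium path.
\end{corollary}

\begin{corollary}\label{cor:poisson}
In the Poisson game with $0<\Delta\le d/(8K)$, annealed mining with $W=K\Delta$ almost surely holds every coalition of power $\alpha\le\bar\alpha$ to a long-run share of at most $\alpha+8K\Delta$. If $\max_i\alpha_i\le\bar\alpha$, it is a $20K\Delta$-equilibrium.
\end{corollary}

Even at $\Delta=0$, Corollary~\ref{cor:periodic} shows that the existence result of \cite{mpt} does not need a public coin. The rest of this section sets up the proof of Theorem~\ref{thm:main} and states its main steps. The details are in the appendix.

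\paragraph{Constants.}
Let $\delta=d/24$. Fix an integer $n\ge2$ such that
\begin{equation}\label{eq:n}
\sum_{\ell\ge n/2}2\ell\cdot\Prob\Big[\mathrm{Bin}\big(\ell-1,\tfrac{1-d}{2}\big)\ge\tfrac{\ell}{2+d}-2\Big]\le\delta .
\end{equation}
This is possible because $\frac1{2+d}\ge\frac12-\frac d4$, so the probabilities decay exponentially in $\ell$. Set
\[
B=64n\cdot16^n,\qquad L=24B/d,\qquad \eta=d/48 .
\]
From now on we measure time in units of $W$, so that $W=1$ and $\Delta\le1/K\le1$.

\paragraph{Approximate agreement.}
The \emph{release time} $r(y)$ of a block $y$ is the first time at which an honest miner holds it, or $\infty$ if none ever does. A block is released no earlier than its parent, and an honest block is released when it is mined. The \emph{reference} age, temperature and scores are those computed from the arrival times $a=r$. After the outage, each honest miner's arrival times are within $\Delta$ of these. The next lemma shows that its bonuses are then close to the reference, however many blocks the coalition sends.

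\begin{lemma}\label{lem:continuity}
There is a constant $C=C(B,L)$ such that the following holds for $\eps\le1$. If two schedules of arrival times differ by at most $\eps$ on each descendant of $P$, then at every time the bonuses that they assign to any child of $P$ differ by at most $C\eps$.
\end{lemma}

We take $K=\max\{1,C/\eta\}$. Call block $k\ge1$ \emph{crowded} if $t_k-t_{k-1}<4$. Call it \emph{adverse} if it is crowded or owned by the coalition. Blocks are adverse independently, each with probability
\[
\beta=\alpha+(1-\alpha)p\le\tfrac{1-d}{2}.
\]
Call a block $A$ \emph{good} if it satisfies three conditions:
\begin{itemize}
\item $A$ is not adverse;
\item $t_A\ge t^*+3$;
\item at time $t_A$, in the contest at each ancestor of $A$, all the bonuses computed by the owner of $A$ are within $\eta$ of the reference bonuses.
\end{itemize}
All other blocks, except genesis, are \emph{bad}. Any two good blocks are mined at least $4$ time units apart.

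\begin{claim}\label{clm:good}
Only finitely many bad blocks are not adverse. If $t^*=0$ there are none.
\end{claim}

For a good block $A$, let $V(A)$ be the set of blocks that its owner has held for at least $2$ time units at time $t_A$. These are the blocks that it counts. By \eqref{eq:network},
\begin{equation}\label{eq:V}
\{y:r(y)\le t_A-3\}\subseteq V(A)\subseteq\{y:r(y)\le t_A-2\}.
\end{equation}
So if $A<A'$ are good, then $V(A)\subseteq V(A')$, and the good blocks in $V(A')\setminus V(A)$ are exactly the good blocks in $[A,A')$.

\paragraph{Anchors.}
An \emph{anchor} is either genesis or a good block from which all later good blocks descend. The first main step shows that the coalition must spend almost one block for each good block that it prevents from being an anchor.

\begin{proposition}\label{prop:anchors}
Almost surely there are infinitely many anchors. Let $j_0<j_1$ be consecutive anchors, and let $A\in(j_0,j_1]$ be good. Then the number of good blocks in $[A,j_1)$ is at most $1+d$ times the number of bad descendants of $j_0$ in $V(j_1)\setminus V(A)$.
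\end{proposition}

Let $\Gamma$ be the infinite chain through the anchors, and call a block \emph{lost} if it is not in $\Gamma$. The blocks strictly between two consecutive anchors form an \emph{episode}.

\paragraph{Accounting.}
Proposition~\ref{prop:anchors} does not yet give fairness, because the blocks that the coalition spends might themselves enter $\Gamma$. That is how selfish mining makes its profit. The second main step shows that such a profit requires both an irregularity and a long run of luck after it.

Call an index $j$ \emph{marked} if at least one of the following holds:
\begin{enumerate}
\item[(a)] block $j+1$ is not a child of block $j$;
\item[(b)] $r(j)\ge t_{j+1}$;
\item[(c)] block $j+1$ is crowded.
\end{enumerate}
Let $E_{j,\ell}$ be the event that at least $\frac{\ell}{2+d}-2$ of the blocks $j+2,\ldots,j+\ell$ are adverse, and let
\[
Z_j=\sum_{\ell\ge n/2}2\ell\cdot\mathbf 1_{E_{j,\ell}} .
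\]

\begin{proposition}\label{prop:accounting}
In all but finitely many episodes $(j_0,j_1)$,
\[
\#\{\text{lost good blocks}\}\;\le\;\#\{\text{lost bad blocks}\}+\sum_{j\in[j_0,j_1)\text{ marked}}Z_j .
\]
\end{proposition}

Whether $j$ is marked is settled before the blocks that determine $Z_j$ are mined, and $\E[Z_j]\le\delta$ by \eqref{eq:n}. Each mark is therefore worth at most $\delta$ to the coalition on average. Marks of types (a) and (b) come with a proportional number of lost blocks. Up to an error of order $p$, the coalition thus destroys at most $1+d$ good blocks for each bad block that is lost. At this rate of exchange its share cannot rise.

\section{Discussion and Conclusion}

Inertial mining relies on miners agreeing exactly about when blocks appear, and it can fail once they disagree slightly. Annealed mining shows that approximate agreement is enough. With small delays, Bitcoin's existing rewards support fair mining against any coalition whose power is bounded below one half. The guarantee is exact in the periodic game and holds up to $O(\Delta)$ in the Poisson game.

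The protocol also keeps exponentially reliable confirmation. Suppose that $t^*=0$ and that $\ell$ given consecutive blocks contain no anchor. By Proposition~\ref{prop:anchors}, they lie in an interval of some length $m\ge\ell$ with at least $m/(2+d)$ adverse blocks. By Hoeffding's inequality, this has probability at most $\sum_{m\ge\ell}me^{-d^2m/8}$.

Three questions remain. First, our $K$ is exponential in a power of $1/d$. Can a protocol with the same guarantees tolerate realistic delays? Second, does the Poisson game have an exact equilibrium with nearly fair payoffs? Accidental forks occur there on the equilibrium path, so miners would have to behave optimally even inside rare bursts of blocks. Third, we allow any finite number of finite outages, but not outages that recur forever. One would like to bound the coalition's gain in terms of their frequency.

\appendix

\section{Appendix: Proofs}

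\subsection{Proof of Proposition~\ref{prop:inertial}}

\begin{proof}
Call the miners $1$, $2$ and $3$. Without a deviation there is a single chain, and miner $1$ earns $\alpha$.

The deviation runs in cycles. A cycle starts when everyone holds every block, and miners $2$ and $3$ have the same target $P$, which ends a longest chain. Miner $1$ also mines on $P$. If another miner finds the next block, the cycle ends. If miner $1$ finds it, call it $x$. Miner $1$ sends $x$ only to miner $2$, timed to arrive $\Delta/2$ before the next block is mined. The forwarded copy reaches miner $3$ too late for that block. So miners $1$ and $2$ mine on $x$, while miner $3$ mines on $P$. Miner $1$ publishes all its further blocks in the cycle immediately.

If miner $1$ or $2$ finds the next block, the cycle ends with no loss. Otherwise miner $3$ creates a sibling $y$ of $x$. In the following period miner $2$ stays on $x$. Miner $3$, whose previous target was $P$, picks $x$ or $y$ by the coin. If it picks $x$, then $y$ is lost and the cycle ends.

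If it picks $y$, the miners split. Miners $1$ and $2$ extend $x$, and miner $3$ extends $y$, until one branch leads by $I$. The cycle then ends. Branches abandoned in earlier cycles are shorter than both and play no role. The lead of $x$ is a random walk from $0$ that steps up with probability $\frac{1+\alpha}2$. A path that ends at $-I$ is $\rho^I$ times as likely as its mirror image. So $x$ loses with probability $q=\rho^I/(1+\rho^I)<\frac12$. Moreover, the number of blocks added to the losing branch has the same mean $\mu$ whichever branch loses. Given the path, each block added to the branch of $x$ belongs to miner $1$ with probability $\frac{2\alpha}{1+\alpha}$, and to miner $2$ with probability $\rho$.

For one cycle, let
\[
R=\alpha\cdot\#\{\text{lost blocks of miners $2$ and $3$}\}-(1-\alpha)\cdot\#\{\text{lost blocks of miner $1$}\}.
\]
The cycles are i.i.d.\ and have finite mean length. By Wald's identity and the law of large numbers, miner $1$ earns more than $\alpha$ if $\E[R]>0$. We have $R=0$ unless $y$ is mined. When $x$ loses, each block added to its branch contributes $\alpha\rho-(1-\alpha)\frac{2\alpha}{1+\alpha}=-\alpha\rho$ on average. Hence
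\begin{align*}
2\,\E[R\mid y\text{ is mined}]
&=\alpha+(1-q)\alpha(1+\mu)-q(1-\alpha+\alpha\rho\mu)\\
&=2\alpha-q+\alpha\mu(1-q-q\rho).
\end{align*}
The last term is nonnegative, so the deviation is profitable if $q<2\alpha$.

Finally, a split occurs in a cycle with a positive probability that does not depend on $I$. It adds $I+\mu$ blocks to the surviving chain on average, of which miner $1$ owns $(1-q)(I+\mu)\frac{2\alpha}{1+\alpha}$ on average. The rest of the cycle adds at most two blocks. Since $q\to0$ as $I\to\infty$, miner $1$'s share tends to $\frac{2\alpha}{1+\alpha}$.
\end{proof}

\subsection{Proofs of Lemma~\ref{lem:continuity} and Claim~\ref{clm:good}}

\begin{proof}[Proof of Lemma~\ref{lem:continuity}]
Call the schedules $a$ and $\hat a$, and put hats on quantities computed from $\hat a$. Fix a time $t$. If both ages are at least $L$ at time $t$, both bonuses vanish. So by symmetry assume $\tau(t)\le L$. Implied constants below depend only on $B$ and $L$.

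We first compare the times of activity. Only descendants $y$ of $P$ with $\min\{a(y),\hat a(y)\}\le t$ matter, and there are finitely many. Take any set of them. Let $U$ be the union of their intervals $[a(y),a(y)+1)$, and define $\hat U$ likewise. The set $U$ has measure at most $L+2$, so it has at most $L+2$ components. The set $\hat U$ lies within distance $\eps$ of $U$. So it has measure at most $3(L+2)$, and at most that many components. Since $U$ also lies within distance $\eps$ of $\hat U$, their symmetric difference has measure at most $8(L+2)\eps$.

It follows that on $[0,t]$ the two ages differ by $O(\eps)$, and so do the two temperatures. Also, for each child $x$, the sets of times at which $x$ is alone in the two schedules differ in measure $O(\eps)$.

Let $\phi_x(v)$ be the fall in temperature up to time $v$ while $x$ is alone, minus the fall at all other times. The temperature falls at rate $h\ln16$ when some child is active, and is constant otherwise. Therefore $|\phi_x-\hat\phi_x|=O(\eps)$ on $[0,t]$. The functions $\phi_x$ and $M$ are $B\ln16$-Lipschitz in time, and
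\[
s_x(v)=-M(v\wedge a(x))+\phi_x(v)-\phi_x(v\wedge a(x)).
\]
Writing $e=|M-\hat M|$, we obtain for $v\le t$ that
\begin{equation}\label{eq:scoreerror}
|s_x(v)-\hat s_x(v)|\le e(v\wedge a(x))+O(\eps).
\end{equation}

It remains to bound $e$. Suppose that $x$ is never alone before time $v$ in schedule $a$. Then $s_x(v)\le0$. In schedule $\hat a$ it is alone for a time $O(\eps)$, so $\hat s_x(v)\le O(\eps)$. Combining this with \eqref{eq:scoreerror} gives
\begin{equation}\label{eq:recursion}
e(v)\le O(\eps)+\max\{e(a(x)):x\text{ is alone at some time before $v$ in schedule }a\},
\end{equation}
where an empty maximum is $0$.

Apply \eqref{eq:recursion} twice. Either $e(v)=O(\eps)$, or $e(v)\le O(\eps)+e(a(z))$, where $z$ is alone before $a(x)$ and $x$ is alone before $v$. In the second case $a(z)<a(x)$. The block $z$ is no longer new when $x$ is alone, so $a(z)+1\le v$. Thus $\tau(a(z))\le\tau(v)-1$. As $\tau(t)\le L$, this can be repeated at most $L$ times, and so $e=O(\eps)$ on $[0,t]$.

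Now \eqref{eq:scoreerror} gives $|s_x(t)-\hat s_x(t)|=O(\eps)$. The lemma follows because $|\lambda(t)-\hat\lambda(t)|=O(\eps)$ and $|s_x|\le B$.
\end{proof}

\begin{proof}[Proof of Claim~\ref{clm:good}]
Suppose that no descendant of $P$ is released before $t^*$. Then every honest miner's arrival times for the descendants of $P$ are within $\Delta\le1/K$ of their release times. By Lemma~\ref{lem:continuity}, its bonuses at $P$ are always within $\eta$ of the reference.

Only finitely many blocks $P$ have a descendant released before $t^*$. Fix one, and consider its non-adverse descendants mined after $t^*$. They are mined at least $4$ apart, and each reaches all honest miners within one time unit. So each adds a full unit to the age of the contest at $P$, for every honest miner and for the reference, before the next is mined. After $\lceil L\rceil$ of them, all bonuses at $P$ are zero. Hence $P$ prevents only finitely many non-adverse blocks from being good.

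Finally, only finitely many blocks are mined before $t^*+3$. If $t^*=0$, there is no exceptional $P$, and every non-adverse block is mined at time $4$ or later.
\end{proof}

\subsection{Two lemmas on a single contest}

From here on, $\tau$, $h$, $\lambda$ and $s$ are the reference quantities. Let $A$ be a good block, mined at time $t$. Let $P$ be an ancestor of $A$, and let $x$ be the child of $P$ whose branch contains $A$. For any child $z$ of $P$, write $c_z(A)$ for the number of blocks of $V(A)$ in the branch of $z$.

For the owner of $A$ at time $t$, the weight of $x$ is nonnegative and is at least that of every other child. If $x\ne A$, this is the choice rule, since children that have not arrived have weight at most zero. If $x=A$, all children that have arrived have negative weight, and hence negative score. In that case the owner has $M=0$, and $x$ has weight zero. Since $A$ is good, we conclude that for every child $z\ne x$,
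\begin{align}
c_x(A)+\lambda(t)s_x(t)&\ge-\eta,\label{eq:choice1}\\
c_x(A)-c_z(A)+\lambda(t)\big(s_x(t)-s_z(t)\big)&\ge-2\eta.\label{eq:choice2}
\end{align}

The child $x$ is active throughout $[t,t+1)$. So no other child is alone in that interval, and
\[
h(t+\tfrac12)=h(t)/4,\qquad h(t+1)=h(t)/16 .
\]
Say that a block $y$ \emph{disturbs $A$ at $P$} if $y$ is a descendant of $P$ outside the branch of $x$, and $r(y)\in(t-1,t+\frac12]$. Good blocks are released at least $4$ apart, so such a block $y$ is bad, and it disturbs no other good block.

If no block disturbs $A$ at $P$, then $x$ is alone on $[t,t+\frac12]$. It gains $3h(t)/4$ there and loses at most $h(t)/4$ afterwards. Thus
\begin{equation}\label{eq:lock}
s_x(t')\ge s_x(t)+h(t)/2\qquad\text{for all }t'\ge t+\tfrac12 .
\end{equation}

In both lemmas below, $A'$ is a good block, mined at a time $t'>t$, that does not descend from $A$. The block $P$ is the last common ancestor of $A$ and $A'$. Its children whose branches contain $A$ and $A'$ are $x$ and $z$, respectively.

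The first lemma concerns young contests. It says that removing $A$ takes a block that $A'$ does not build on either.

\begin{lemma}\label{lem:young}
If at most $n$ descendants of $P$ are mined by time $t'$, then some block outside the branch of $z$ disturbs $A$ at $P$.
\end{lemma}

\begin{proof}
Each block adds at most one to the age, so $\tau(t')\le n$. Hence $\lambda\ge\frac12$ up to time $t'$, and $h(t)\ge64n>32(n+1)$. Applying \eqref{eq:choice1} to $A$ and to $A'$ gives
\begin{equation}\label{eq:alive}
s_x(t)\ge-2(n+1),\qquad s_z(t')\ge-2(n+1).
\end{equation}

Suppose that $r(z)\le t+\frac12$. By Claim~\ref{clm:basic}, $s_z(t)\le2(n+1)$. A child enters with a nonpositive score, and $z$ is not alone during $[t,t+1)$. So $s_z(t+\frac12)\le2(n+1)$. On $[t+\frac12,t+1]$ this score falls by $3h(t)/16$, and afterwards it rises by at most $h(t)/16$. Therefore
\[
s_z(t')\le2(n+1)-h(t)/8<-2(n+1),
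\]
contrary to \eqref{eq:alive}. So the whole branch of $z$ is released after $t+\frac12$, and no block in it disturbs $A$.

Now suppose that no block at all disturbs $A$ at $P$. Then Claim~\ref{clm:basic} and \eqref{eq:lock} give $s_z(t')\le-s_x(t')\le2(n+1)-h(t)/2$. This again contradicts \eqref{eq:alive}.
\end{proof}

The second lemma holds at any age. It says that removing an undisturbed block requires keeping pace with the good blocks that follow it.

\begin{lemma}\label{lem:race}
Suppose that no block disturbs $A$ at $P$, and that $A'$ is the first good block after $A$ that does not descend from $A$. Let $k$ be the number of good blocks in $[A,A')$, and let $b$ be the number of bad descendants of $P$ in $V(A')\setminus V(A)$. Then $k\le(1+d)b$.
\end{lemma}

\begin{proof}
Let $\tilde s=s_z(t)$ if $r(z)\le t$, and let $\tilde s=0$ otherwise. In the second case $r(z)>t+\frac12$, since $z$ does not disturb $A$. In both cases $s_z(t')\le\tilde s+h(t)/4$. Put $D=s_x(t)-\tilde s$. Then $|D|\le2B$, and \eqref{eq:lock} gives $s_x(t')-s_z(t')\ge D$.

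Apply \eqref{eq:choice2} to $A$ if $r(z)\le t$. Otherwise apply \eqref{eq:choice1}, noting that $c_z(A)=0$. Also apply \eqref{eq:choice2} to $A'$. We get
\begin{align*}
c_x(A)-c_z(A)+\lambda(t)D&\ge-2\eta,\\
c_z(A')-c_x(A')-\lambda(t')D&\ge-2\eta .
\end{align*}
The $k$ good blocks of $V(A')\setminus V(A)$ all lie in the branch of $x$. So $c_x(A')-c_x(A)\ge k$ and $c_z(A')-c_z(A)\le b$. Adding the two inequalities yields
\[
b-k+2B\big(\lambda(t)-\lambda(t')\big)\ge-4\eta .
\]

A descendant of $P$ that is new at some time in $[t,t'-3]$ is released in $(t-1,t'-3]$. By \eqref{eq:V}, it belongs to $V(A')\setminus V(A)$. Hence $\tau(t')-\tau(t)\le k+b+3$. With $\theta=2B/L=4\eta=d/12$, we obtain $b-k+\theta(k+b+3)\ge-\theta$. Since $k\ge1$,
\[
(1+\theta)b\ge(1-5\theta)k .
\]
Finally, $\frac{1+\theta}{1-5\theta}\le1+12\theta=1+d$, because $\theta\le\frac1{10}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:anchors}}

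Let $G(i,j)$ and $N(i,j)$ be the numbers of good and bad blocks in $(i,j]$. From $\beta\le\frac{1-d}2$ we get
\begin{equation}\label{eq:drift}
(1-\beta)-(1+d)\beta\ge d/2 .
\end{equation}
By Claim~\ref{clm:good} and the strong law of large numbers, almost surely
\begin{equation}\label{eq:lln}
G(i,j)-(1+d)N(i,j)\ge\tfrac d2(j-i)-o(T)\qquad\text{uniformly in }i\le j\le T .
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:anchors}]
Let $j_0$ be an anchor, and let $A>j_0$ be a good block that is not an anchor. Let $A'$ be the first later good block that does not descend from $A$. Both descend from $j_0$, so their last common ancestor $P$ lies in the branch of $j_0$. There is no anchor in $(A,A')$, since such an anchor would descend from $A$ and would be an ancestor of $A'$.

We claim that there is a good block $A^+\in(A,A']$ such that
\begin{equation}\label{eq:step}
\#\{\text{good blocks in }[A,A^+)\}\le(1+d)\,\#\{\text{bad descendants of $j_0$ in }V(A^+)\setminus V(A)\}.
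\end{equation}
If some block disturbs $A$ at $P$, take $A^+$ to be the next good block after $A$. The left side is then one, and by \eqref{eq:V} the disturbing block is counted on the right. Otherwise take $A^+=A'$ and use Lemma~\ref{lem:race}.

Now repeat the step from $A^+$, until an anchor is reached. No step jumps over an anchor. The sets $V(\cdot)$ are nested, so the inequalities \eqref{eq:step} can be added. If the process never stopped, their sums would contradict \eqref{eq:lln}. There are infinitely many good blocks, so every anchor is followed by another. For $A\in(j_0,j_1)$ the process stops at $j_1$, and the sum is the stated inequality. For $A=j_1$ the inequality is trivial.
\end{proof}

We record two consequences. First, an episode has at most $1+d$ times as many good blocks as bad ones. So by \eqref{eq:lln}, the longest episode that starts by block $T$ has length $o(T)$. Second, summing over episodes shows that for anchors $i\le j$,
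\begin{equation}\label{eq:growth}
\#\{\text{anchors in }(i,j]\}\ge G(i,j)-(1+d)\,\#\{\text{bad descendants of $i$ in }(i,j]\}.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:accounting}}

\begin{proof}
By Claim~\ref{clm:good}, we may assume that all bad blocks after $j_0$ are adverse. If no index in $[j_0,j_1)$ is marked, then the blocks $j_0,\ldots,j_1$ form a path, and none is lost. Otherwise let $j$ be the first marked index in this range, and let $\ell=j_1-j\ge1$.

For $j_0\le i<j$, block $i+1$ is a child of block $i$, and we have $r(i)<t_{i+1}$ and $t_{i+1}\ge t_i+4$. Every good block $A>j$ has $t_A\ge t_j+4$. So by \eqref{eq:V},
\begin{equation}\label{eq:prefix}
\{j_0,\ldots,j-1\}\subseteq V(A)\qquad\text{for every good }A>j .
\end{equation}

\textbf{Losses are confined to the end of the episode.}
Let $Q=\max\{j_0,\,j-\ell-1\}$. We claim that every good block $A\in(j,j_1]$ descends from $Q$. Suppose not. Since $A$ descends from $j_0$, there is an $i$ with $j_0<i\le j-\ell-1\le j-2$ such that $A$ lies in the branch of a sibling $z$ of block $i$.

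Consider the contest at block $i-1$. The descendants of $i-1$ outside the branch of $i$ are all mined after $t_j$, and $t_j\ge t_{i+1}+4>r(i)+1$. So $i$ enters first, with score zero, and is alone for a full time unit. It gains $15B/16$ and later loses at most $B/16$. By Claim~\ref{clm:basic}, $s_z(t_A)\le0\le s_i(t_A)$.

Since $2\eta<1$, inequality \eqref{eq:choice2} now gives $c_z(A)\ge c_i(A)$. The blocks counted by $c_z(A)$ lie in $(j,j_1)$, so $c_z(A)\le\ell-1$. But \eqref{eq:prefix} gives $c_i(A)\ge j-i\ge\ell+1$. This contradiction proves the claim.

In particular $j_1$ descends from $Q$, so every lost good block of the episode is a descendant of $Q$. At most $2\ell+1$ descendants of $Q$ are mined by time $t_{j_1}$, and $j_1$ is one of them. So the episode has at most $2\ell$ lost good blocks.

\textbf{The case $2\ell+1\le n$.}
Let $A$ be a lost good block of the episode, and take $A'=j_1$. Their last common ancestor lies in the branch of $Q$, so Lemma~\ref{lem:young} applies. It gives a block that disturbs $A$ and is not an ancestor of $j_1$. This block is bad. It descends from $j_0$ and is released before $t_{j_1}$, so it belongs to the episode and is lost. No block disturbs two good blocks. Hence the episode has at least as many lost bad blocks as lost good ones.

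\textbf{The case $\ell\ge n/2$.}
Let $b$ be the number of bad blocks in $(j,j_1)$. Apply Proposition~\ref{prop:anchors} to the first good block $A>j$. By \eqref{eq:prefix}, the bad descendants of $j_0$ in $V(j_1)\setminus V(A)$ lie in $[j,j_1)$. Thus
\[
\ell-1-b\le(1+d)(b+1),\qquad\text{that is,}\qquad b\ge\frac{\ell}{2+d}-1 .
\]
So $E_{j,\ell}$ occurs, and $Z_j\ge2\ell$. This covers all the lost good blocks.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
All statements below hold almost surely.

\textbf{Step 1: The longest chain follows $\Gamma$.}
Let $j_2$ be the last anchor not exceeding $T$. Episodes have length $o(T)$, so $T-j_2=o(T)$. By \eqref{eq:lln} and \eqref{eq:growth}, $\Gamma$ contains at least $dT/2-o(T)$ of the first $T$ blocks.

Let $\mathcal C$ be a longest public chain at a time when $T$ blocks have been mined, and let $j_0$ be the last anchor in $\mathcal C$. To prove (i), it suffices to show that $j_2-j_0=o(T)$. Assume $j_0<j_2$, and let $j_1$ be the anchor after $j_0$. Among the bad blocks in $(j_1,j_2]$, let $b''$ be the number that descend from $j_1$, and let $b'$ be the number that do not.

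The chain $\mathcal C$ does not contain $j_1$. So its blocks in $(j_1,j_2]$ do not descend from $j_1$, and are therefore bad. Hence $\mathcal C$ has at most $b'+o(T)$ blocks after $j_0$. The chain ending at $j_2$ is public. By \eqref{eq:growth}, it has at least $G(j_1,j_2)-(1+d)b''$ blocks after $j_0$. Since $\mathcal C$ is longest,
\[
G(j_1,j_2)-(1+d)N(j_1,j_2)\le o(T).
\]
By \eqref{eq:lln}, $j_2-j_1=o(T)$. As $j_1-j_0=o(T)$ too, this proves (i).

By (i), limiting shares can be computed along $\Gamma$, with $T$ ranging over the anchors. For such $T$, let $X$ and $Y$ be the numbers of lost good and lost bad blocks up to $T$. Let $m$ be the number of marked indices $j<T$.

\textbf{Step 2: Each mark is worth at most $\delta$.}
We show that
\begin{equation}\label{eq:marks}
\sum_{j<T\text{ marked}}Z_j\le\delta m+o(T).
\end{equation}
Let $\mathcal F_k$ be the history up to and including the creation of block $k$. Whether $j$ is marked is determined by $\mathcal F_{j+1}$. The event $E_{j,\ell}$ is independent of $\mathcal F_{j+1}$ and is determined by $\mathcal F_{j+\ell}$. Fix $\ell$. Along each residue class of $j$ modulo $\ell$, the variables
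\[
\mathbf 1_{\{j\text{ marked}\}}\big(\mathbf 1_{E_{j,\ell}}-\Prob[E_{j,\ell}]\big)
\]
are bounded martingale differences. So their sum over $j<T$ is $o(T)$.

Recall that $\beta\le\frac{1-d}{2}$. By \eqref{eq:n}, for any fixed $\ell_0$, the terms with $\ell\le\ell_0$ contribute at most $\delta m+o(T)$ to the left side of \eqref{eq:marks}. The remaining terms contribute at most
\[
\sum_{j<T}\ \sum_{\ell>\ell_0}2\ell\cdot\mathbf 1_{E_{j,\ell}} .
\]
The inner sums form a stationary ergodic sequence, since blocks are adverse independently. So this expression divided by $T$ converges to $\sum_{\ell>\ell_0}2\ell\,\Prob[E_{0,\ell}]$. Letting $\ell_0\to\infty$ proves \eqref{eq:marks}.

\textbf{Step 3: Marks are costly.}
Let $m_a$, $m_b$ and $m_c$ count the indices $j<T$ that satisfy (a), (b) and (c), respectively. Under (a), blocks $j$ and $j+1$ do not lie on a common chain, so one of them is lost. Hence $m_a\le2(X+Y)$.

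Condition (b) is settled before the owner of block $j+1$ is drawn. That owner is honest with probability $1-\alpha\ge\frac12$. An honest owner cannot build on a block that was not yet released, so (a) then holds as well. The strong law for bounded martingale differences gives $m_b\le2m_a+o(T)$. Finally, $m_c=pT+o(T)$. Therefore
\[
m\le6(X+Y)+pT+o(T).
\]
Combining this with Proposition~\ref{prop:accounting} and \eqref{eq:marks}, and using $6\delta=d/4$, we get
\[
X\le Y+\tfrac d4(X+Y)+\delta pT+o(T).
\]
Rearranging gives
\begin{equation}\label{eq:exchange}
X\le(1+d)Y+2\delta pT+o(T).
\end{equation}

\textbf{Step 4: Shares.}
Of the blocks $1,\ldots,T$, the chain $\Gamma$ contains $\Lambda=T-X-Y$. Of these, $\beta T-Y+o(T)$ are bad. By \eqref{eq:exchange} and \eqref{eq:drift},
\[
(\beta T-Y)-\beta\Lambda=\beta X-(1-\beta)Y\le-\tfrac d2Y+\delta pT+o(T).
\]
Since $\Lambda\ge dT/2-o(T)$, the fraction of bad blocks in $\Gamma$ has limit superior at most
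\[
\beta+\frac{2\delta p}{d}=\alpha+(1-\alpha)p+\frac p{12}\le\alpha+2p .
\]
All of the coalition's blocks are bad, so (ii) follows.

If the coalition is empty, then $\beta=p$ and $Y\le pT+o(T)$. By \eqref{eq:exchange}, $X+Y\le3pT+o(T)$. Miner $i$ mines $\alpha_iT+o(T)$ of the first $T$ blocks. At least $(\alpha_i-3p)T-o(T)$ of them lie in $\Gamma$, and $\Lambda\le T$. This proves (iii).
\end{proof}

\end{document}
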